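\documentclass[12pt,a4paper]{article}
\usepackage[top=3cm,bottom=3cm,left=2cm,right=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathrm{E}}
\newcommand{\EP}{\mathrm{EP}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}

\title{Growing microclustering Ewens--Pitman random partitions\\ one record at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The microclustering Ewens--Pitman model uses strength $\theta=\lambda n$ for a sample of size $n$, and is therefore not projective. We show that it nevertheless describes a single growing database. There is an explicit random partition of $\mathbb N$ into finite clusters whose first $n$ elements have, for every $n$, cluster sizes with exactly this law. Linear scaling is the limit of the phenomenon: for $\beta\geq0$, the model with strength $\lambda n^{\beta}$ can be grown one record at a time if and only if $\beta\leq1$. We then derive a Chinese restaurant rule for the microclustering model and identify its large $n$ limit. Finally, we compute the least information per record that the order of arrival must carry, and show that this rule attains it.
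\end{abstract}

\section{Introduction}

\subsection{Motivation: entity resolution in a growing database}

Entity resolution (ER) groups the records of a database according to the entity that they describe. An entity typically has few records, however large the database, so Bayesian ER needs priors on partitions with many small clusters. \citet{BF25} obtain one by giving the Ewens--Pitman (EP) model the strength $\theta=\lambda n$, where $n$ is the number of records. They call it the microclustering EP (M-EP) prior, and they use its stick-breaking representation for fast variational inference.

Databases grow, and a new record does not change which of the old records are duplicates of each other. An analyst who uses the M-EP prior whenever the database is updated is thus assuming that the law for $n+1$ records can be reached from the law for $n$ records by adding one record. We ask whether this is possible. If it were not, no mechanism for the arrival of records could make the prior correct at all sample sizes.

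\subsection{Background and challenges}

A nontrivial microclustering model cannot be both exchangeable and projective \citep{Mil15}, and the literature is divided accordingly. \citet{Zan16}, \citet{Bet22} and \citet{BF25} keep exchangeability, while \citet{DiB21} keep projectivity. The M-EP prior has so far been treated as a separate model for each $n$. In particular, the limit theory of \citet{Ber26} restarts the Chinese restaurant process at every sample size. \citet{Asc26} study the scalings $\theta=\lambda n^\beta$ with $\beta\in(0,1)$. They observe that the loss of projectivity leaves these models without a predictive distribution, and they leave prediction open.

Our question is one of monotone coupling, and the closest results concern random trees. \citet{LW04} grow uniform subtrees of the $d$-ary tree one leaf at a time. \citet{Jan06} shows that conditioned Galton--Watson trees cannot always be grown in this way, and \citet{Fle24} shows that they can when the offspring law is log-concave. We will link the M-EP prior to trees whose offspring law is negative binomial with shape $\lambda$. This law is log-concave only for $\lambda\geq1$, whereas the experiments of \citet{BF25} all have $\lambda<1$.

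\subsection{Preview of our contributions}

We prove that the EP prior with strength $\theta_n$ can be grown one record at a time whenever $\theta_n$ is nondecreasing and $\theta_n/n$ is nonincreasing. This covers the M-EP prior, for all values of its parameters, and the models of \citet{Asc26}. Conversely, growth is possible only if $\theta_n/n$ has a finite limit. The construction sends each record down a binary tree, following the recursive scheme of \citet{LW04}. The new ingredients are the representation of scaled EP partitions by trees, and a size-biased decomposition of these trees whose monotonicity does not need log-concavity.

For the M-EP prior we obtain a predictive rule that reproduces the law of the cluster sizes exactly at every $n$, and we find its limit. The limit differs from the usual Chinese restaurant rule: new entities are more frequent, and the attractiveness of a cluster is bounded in its size. We also determine how much exchangeability must be given up. The relative entropy of any growth with respect to the M-EP prior is at least $n\mathcal I_{\alpha,\lambda}+o(n)$, for an explicit $\mathcal I_{\alpha,\lambda}>0$, and our rule attains this bound.

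\section{Growing the microclustering Ewens--Pitman prior}

\subsection{The Ewens--Pitman prior and its growths}

Write $[n]=\{1,\ldots,n\}$ and $(x)_{(u)}=x(x+1)\cdots(x+u-1)$, with $(x)_{(0)}=1$. For $\alpha\in[0,1)$ and $\theta\geq0$, the law $\EP(\alpha,\theta)$ of \citet{Pit95} gives a partition of $[n]$ with clusters of sizes $n_1,\ldots,n_k$ the probability
\begin{equation}\label{eq:eppf}
\frac{\prod_{i=1}^{k-1}(\theta+i\alpha)}{(\theta+1)_{(n-1)}}\prod_{i=1}^k(1-\alpha)_{(n_i-1)}.
\end{equation}
For fixed $\theta$ it is generated by the $(\alpha,\theta)$ Chinese restaurant rule: record $n+1$ joins a given cluster of size $r$ with probability $(r-\alpha)/(\theta+n)$, and opens a new cluster with the remaining probability. The M-EP prior on partitions of $[n]$ is $\EP(\alpha,\lambda n)$, with $\lambda>0$.

For a random partition $\Pi_n$ of $[n]$, let $K_n$ be the number of clusters and $M_{r,n}$ the number of clusters of size $r$. We call $S_n=(M_{r,n})_{r\geq1}$ the \emph{shape} of $\Pi_n$. Throughout, $\alpha\in[0,1)$ is fixed.

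\begin{definition}
Let $(\theta_n)_{n\geq1}$ be positive. A \emph{growth} of $\EP(\alpha,\theta_n)$ is a sequence $(\Pi_n)_{n\geq1}$ of random partitions such that, for every $n$,
\begin{itemize}
\item[i)] $\Pi_n$ is the restriction of $\Pi_{n+1}$ to $[n]$;
\item[ii)] $S_n$ is distributed as the shape of an $\EP(\alpha,\theta_n)$ partition of $[n]$.
\end{itemize}
\end{definition}

A growth is a projective model in which records are labelled by order of arrival. If the first $n$ records are shuffled uniformly, their partition has exactly the law $\EP(\alpha,\theta_n)$, because an exchangeable partition is determined in law by its shape. Hence, when the order of arrival is not observed, a growth and the prior $\EP(\alpha,\theta_n)$ give the same posterior for ER.

\subsection{Which scalings can be grown}

The next theorem shows that growths exist for all scalings between the constant and the linear one.

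\begin{theorem}\label{teo:exist}
If $0<\theta_n\leq\theta_{n+1}\leq(1+1/n)\,\theta_n$ for every $n\geq1$, then $\EP(\alpha,\theta_n)$ has a growth. In particular, the M-EP prior has a growth for every $\alpha\in[0,1)$ and $\lambda>0$.
\end{theorem}

The proof is in Appendix \ref{app:exist}. In the other direction, no scaling that is faster than linear can be grown.

\begin{theorem}\label{teo:converse}
If $\EP(\alpha,\theta_n)$ has a growth, then $\theta_n/n$ converges to a finite limit. If moreover $\limsup_n\E[K_n]/n>0$, then the limit is positive.
\end{theorem}

The proof is in Appendix \ref{app:converse}. Thus an EP prior that describes a growing database with linearly many entities must have $\theta_n\sim\lambda n$ for some $\lambda>0$. For power scalings the two theorems give a complete answer.

\begin{corollary}
For $\lambda>0$ and $\beta\geq0$, the prior $\EP(\alpha,\lambda n^\beta)$ has a growth if and only if $\beta\leq1$.
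\end{corollary}

\section{Sequential algorithms and prediction}

\subsection{Routing records through a binary tree}

Fix $\lambda>0$ and $a\geq0$. We construct a growth for the affine scaling $\theta_n=a+\lambda n$, which is the M-EP prior when $a=0$. For $c>0$, $b\geq1$ and integers $0\leq j\leq m$, set
\begin{equation}\label{eq:hg}
h_m(c)=\frac{(c+\lambda m)_{(m)}}{m!},\qquad
g_m(c)=\frac{c\,h_m(c)}{c+\lambda m},\qquad
P^b_m(j)=\frac{h_j(\lambda)\,g_{m-j}(b)}{h_m(b+\lambda)}.
\end{equation}
Let $F^b_m(j)=\sum_{0\leq t\leq j}P^b_m(t)$, with $F^b_m(-1)=0$.

\begin{proposition}\label{prop:interlace}
For $\lambda>0$, $b\geq1$ and $m\geq0$, $P^b_m$ is a probability distribution on $\{0,\ldots,m\}$, and
\begin{equation}\label{eq:interlace}
F^b_m(j-1)\leq F^b_{m+1}(j)\leq F^b_m(j),\qquad 0\leq j\leq m.
\end{equation}
\end{proposition}

The proof is in Appendix \ref{app:interlace}. By \eqref{eq:interlace}, the numbers
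\[
\kappa^b_m(j)=\frac{F^b_m(j)-F^b_{m+1}(j)}{P^b_m(j)}
\]
lie in $[0,1]$, and we use them as routing probabilities.

Records are stored in the nodes of a binary tree. Each node has a \emph{child} pointer and a \emph{sibling} pointer, either of which may be empty. A \emph{family} is a maximal chain of nodes linked by sibling pointers. The \emph{first family} is the one that starts at the top node. It has strength $a$, and every other family has strength $\lambda$. If $v$ is the $t$-th node of a family of strength $c$, we set $b_v=c+t$. Let $j_v$ and $i_v$ be the numbers of nodes in the subtrees attached to the child pointer and to the sibling pointer of $v$. The $j_v$ nodes of the former are the \emph{descendants} of $v$.

\begin{algo}\label{algo}
Record $1$ occupies the top node and forms a cluster. Each later record starts at the top node and proceeds as follows.
\begin{enumerate}
\item At node $v$, it follows the child pointer with probability $\kappa^{b_v}_{i_v+j_v}(j_v)$, and the sibling pointer otherwise. The counts $i_v,j_v$ exclude the new record.
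\item When the pointer followed is empty, it occupies a new node there.
\item It chooses a cluster within its own family by the $(\alpha,c)$ Chinese restaurant rule applied to that family, where $c$ is the strength of the family. The first member of a family opens a new cluster.
\end{enumerate}
\end{algo}

\begin{theorem}\label{teo:algo}
For $a\geq0$ and $\lambda>0$, Algorithm \ref{algo} produces a growth of $\EP(\alpha,a+\lambda n)$. Almost surely, every cluster receives only finitely many records.
\end{theorem}

The proof is in Appendix \ref{app:algo}. Summing from the shorter tail, step 1 needs $O(1+\min(i_v,j_v))$ values of \eqref{eq:hg}. The subtrees that a record bypasses are disjoint, so inserting record $n+1$ takes $O(n)$ evaluations of the Gamma function.

\subsection{A Chinese restaurant rule for the M-EP prior}

Under the M-EP prior, $M_{r,n}/n$ converges in probability to
\[
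\M_r=\frac{(1-\alpha)_{(r-1)}}{r!}\,\lambda^{1-\alpha}(1+\lambda)^{\alpha-r}
\]
for each $r\geq1$ \citep[Proposition 1]{BF25}. By the binomial series, $\sum_r r\M_r=1$. Hence
\[
q_r=\sum_{s>r}\M_s\qquad\text{and}\qquad q^*_r=(r+1)\M_{r+1}
\]
are both probability distributions on $r\geq0$. The same series gives $q_0=(\lambda/\alpha)[(1+1/\lambda)^\alpha-1]$, to be read as $\lambda\log(1+1/\lambda)$ when $\alpha=0$.

Let $R_n$ be the size in $\Pi_n$ of the cluster joined by record $n+1$, with $R_n=0$ if that record opens a new cluster. If the $(\alpha,\lambda n)$ Chinese restaurant rule is applied to an M-EP partition of $[n]$, the law of $R_n$ tends to $q^*$. The next proposition shows that no growth behaves in this way.

\begin{proposition}\label{prop:flux}
For $a\geq0$, $r\geq0$ and any growth of $\EP(\alpha,a+\lambda n)$, we have $\Pr[R_n=r]\to q_r$.
\end{proposition}

The proof is in Appendix \ref{app:flux}. Since $q_0>q^*_0$, the usual rule underestimates the rate at which new entities appear. For prediction one needs probabilities given the current partition, with no reference to a latent tree. The next theorem provides them.

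\begin{theorem}\label{teo:crp}
Let $p_n(r\mid S)=\Pr[R_n=r\mid S_n=S]$ under Algorithm \ref{algo} with $a=0$. Given $\Pi_n$, draw $r$ from $p_n(\cdot\mid S_n)$. Let record $n+1$ open a new cluster if $r=0$, and join a uniformly chosen cluster of size $r$ otherwise. This defines a growth of the M-EP prior and, for every $r\geq0$, as $n\to+\infty$
\begin{equation}\label{eq:crp}
p_n(r\mid S_n)\stackrel{\mathrm p}{\longrightarrow}q_r.
\end{equation}
\end{theorem}

The proof is in Appendix \ref{app:crp}. Under this rule, a given cluster of size $r$ is joined with probability $(w_r+o_p(1))/n$, where
\[
w_r=\frac{q_r}{\M_r}=\sum_{j\geq1}\frac{(r-\alpha)_{(j)}}{(r+1)_{(j)}}(1+\lambda)^{-j}.
\]
These weights increase to $1/\lambda$ as $r\to+\infty$. The corresponding weights of the usual rule are $(r-\alpha)/(1+\lambda)$, which are unbounded.

\subsection{The information in the order of arrival}

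For a growth of the M-EP prior, let $D_n$ be the Kullback--Leibler divergence of the law of $\Pi_n$ from $\EP(\alpha,\lambda n)$. Equivalently, $D_n$ is the mutual information between the partition of the shuffled records and their order of arrival. It vanishes exactly when $\Pi_n$ is exchangeable. Define
\[
\mathcal I_{\alpha,\lambda}=\sum_{r\geq0}q_r\log\frac{q_r}{q_r^*}.
\]
This constant is positive because $q\neq q^*$. It is finite because $q$ has geometric tails and $|\log q^*_r|=O(r+1)$.

\begin{theorem}\label{teo:info}
Every growth of the M-EP prior satisfies $\liminf_n D_n/n\geq\mathcal I_{\alpha,\lambda}$, and the growth of Theorem \ref{teo:crp} satisfies $D_n/n\to\mathcal I_{\alpha,\lambda}$. Moreover, any growth with $D_n/n\to\mathcal I_{\alpha,\lambda}$ satisfies, for every $r\geq0$,
\begin{equation}\label{eq:unique}
\frac1n\sum_{t=1}^{n-1}\E\bigl|\Pr[R_t=r\mid\Pi_t]-q_r\bigr|\to0.
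\end{equation}
\end{theorem}

The proof is in Appendix \ref{app:info}. By \eqref{eq:unique}, the limiting predictive probabilities $q_r$ are shared, in time average, by all growths that stay as close as possible to exchangeability.

\section{Numerical illustration}

Table \ref{tab} evaluates the formulas for $q$ and $q^*$ at $\alpha=0.25$ and $\lambda=0.5$, the values used in the scalability experiments of \citet{BF25}. In a large database that follows this prior at every size, about $63\%$ of incoming records belong to new entities, whereas the usual rule predicts $44\%$. Here $\mathcal I_{\alpha,\lambda}$ is about $0.10$ nats per record.

\begin{table}[h]
\centering
\caption{Limiting law of the size of the cluster joined by the next record.}
\label{tab}
\medskip
\begin{tabular}{lccccc}
\toprule
$r$ & 0 (new) & 1 & 2 & 3 & 4\\
\midrule
Any growth, $q_r$ & 0.632 & 0.193 & 0.084 & 0.041 & 0.022\\
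Usual rule, $q_r^*$ & 0.439 & 0.219 & 0.128 & 0.078 & 0.049\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}

The M-EP prior is a projective model observed without its order of arrival. It can therefore be fitted by the methods of \citet{BF25} and still be used to predict the cluster sizes of a larger database. This remains true under hyperpriors on $(\alpha,\lambda)$, since the parameters can be drawn once before the growth starts. A growth does not restore invariance under subsampling: a random subset of $m$ out of $n$ records has strength $\lambda n$, not $\lambda m$.

We have not characterized all sequences $(\theta_n)$ that admit a growth, and Theorems \ref{teo:crp} and \ref{teo:info} treat only the linear scaling. It would also be useful to know which of the priors of \citet{Bet22} can be grown.

\clearpage
\section*{Supplementary material}
\appendix
\numberwithin{equation}{section}

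\section{Proofs}

\subsection{Proof of Theorem \ref{teo:exist}}\label{app:exist}

We use Theorem \ref{teo:algo}, which is proved independently in Appendices \ref{app:interlace} and \ref{app:algo}. Fix $n$, and set $\lambda=\theta_{n+1}-\theta_n$ and $a=\theta_n-\lambda n$. By assumption $\lambda\geq0$ and $a\geq0$, and we have $\theta_n=a+\lambda n$ and $\theta_{n+1}=a+\lambda(n+1)$. Run Algorithm \ref{algo} with these parameters if $\lambda>0$, and the $(\alpha,\theta_n)$ Chinese restaurant rule if $\lambda=0$. In both cases $S_n$ and $S_{n+1}$ have the required laws, and $S_{n+1}$ is a function of $(S_n,R_n)$. Let $p_n(\cdot\mid S)$ be the conditional law of $R_n$ given $S_n=S$.

Having defined $p_n$ for every $n$, build a new sequence $(\Pi_n)$ as follows. Given $\Pi_n$, draw $r$ from $p_n(\cdot\mid S_n)$ and add record $n+1$ to a uniformly chosen cluster of size $r$, or to a new cluster if $r=0$. By induction, every $S_n$ has the required law. \qed

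\subsection{Proof of Theorem \ref{teo:converse}}\label{app:converse}

For $1\leq\ell\leq n-1$, let $T_{\ell,n}$ be the number of subsets of $[n]$ of size $\ell+1$ that lie within one cluster. This is a function of the shape. By \eqref{eq:eppf}, and the exchangeability and consistency of the EP model at fixed strength,
\begin{equation}\label{eq:T}
\E[T_{\ell,n}]=\binom n{\ell+1}\frac{(1-\alpha)_{(\ell)}}{(\theta_n+1)_{(\ell)}}.
\end{equation}
In a growth $T_{\ell,n}\leq T_{\ell,n+1}$. With $\delta_n=\theta_{n+1}-\theta_n$, this gives
\[
\prod_{i=1}^{\ell}\Bigl(1+\frac{\delta_n}{\theta_n+i}\Bigr)\leq1+\frac{\ell+1}{n-\ell}.
\]
If $\delta_n\geq0$, the left side is at least $1+\ell\delta_n/(\theta_n+\ell)$. Hence, whatever the sign of $\delta_n$,
\[
\delta_n\leq\Bigl(1+\frac1\ell\Bigr)\frac{\theta_n+\ell}{n-\ell}.
\]
Take $\ell=\lfloor\sqrt n\rfloor$ and write $\lambda_n=\theta_n/n$. Then $\delta_n\leq\lambda_n+C(1+\lambda_n)n^{-1/2}$ for $n\geq2$, with $C$ an absolute constant. Since $\lambda_{n+1}-\lambda_n=(\delta_n-\lambda_n)/(n+1)$,
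\[
1+\lambda_{n+1}\leq(1+\lambda_n)(1+Cn^{-3/2}).
\]
Therefore $\log(1+\lambda_n)+C\sum_{t\geq n}t^{-3/2}$ is nonincreasing and nonnegative, and $\lambda_n$ has a finite limit.

Under $\EP(\alpha,\theta)$, with $\psi$ the digamma function, we have \citep[Chapter 3]{Pit06}
\begin{equation}\label{eq:EK}
\E[K_n]=\sum_{t=0}^{n-1}\frac{(\theta+\alpha)_{(t)}}{(\theta+1)_{(t)}}=
\begin{cases}
\dfrac\theta\alpha\Bigl[\dfrac{(\theta+\alpha)_{(n)}}{(\theta)_{(n)}}-1\Bigr]&\text{for }\alpha>0,\\[3mm]
\theta[\psi(\theta+n)-\psi(\theta)]&\text{for }\alpha=0.
\end{cases}
\end{equation}
The sum is nondecreasing in $\theta$, and at $\theta=\varepsilon n$ it is asymptotic to $n\int_0^1(\varepsilon/(\varepsilon+x))^{1-\alpha}\,\mathrm dx$. The integral vanishes as $\varepsilon\to0$, so $\lambda_n\to0$ implies $\E[K_n]/n\to0$. \qed

\subsection{Proof of Proposition \ref{prop:interlace}}\label{app:interlace}

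We first identify $P^b_m$ as a law on subtree sizes. For $a\geq0$ and $n\geq1$, let $\tau^a_n$ be the random tree on $\{0,\ldots,n\}$, rooted at $0$, with probability proportional to
\begin{equation}\label{eq:weight}
(a+1)_{(d_0-1)}\prod_{v=1}^n(\lambda)_{(d_v)},
\end{equation}
where $d_v$ is the number of children of $v$. Let $\tau_0^a$ be a single root. By Pr\"ufer's formula, there are $(n-1)!/[(d_0-1)!\,d_1!\cdots d_n!]$ trees with given $d_0\geq1$ and $d_1,\ldots,d_n\geq0$ summing to $n$. By Vandermonde's identity the total weight is then $(a+1+\lambda n)_{(n-1)}$, and
\begin{equation}\label{eq:degrees}
\Pr[d_0,\ldots,d_n]=\frac{(n-1)!}{(a+1+\lambda n)_{(n-1)}}\,\frac{(a+1)_{(d_0-1)}}{(d_0-1)!}\prod_{v=1}^n\frac{(\lambda)_{(d_v)}}{d_v!}.
\end{equation}
Thus $(d_0-1,d_1,\ldots,d_n)$ is Dirichlet-multinomial. In particular,
\begin{equation}\label{eq:root}
\E[d_0]=1+\frac{(n-1)(a+1)}{a+1+\lambda n}\leq1+\frac{a+1}\lambda.
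\end{equation}

\begin{lemma}\label{lem:split}
In $\tau^a_{m+1}$, let $u$ be the child of the root whose subtree contains vertex $1$, and let $J+1$ be the size of that subtree. Then $J$ has law $P^{a+1}_m$. Given $J=j$, the subtree and the remaining tree are independent and are distributed, up to labels, as $\tau^\lambda_j$ and $\tau^{a+1}_{m-j}$.
\end{lemma}

\begin{proof}
Suppose that the root factor in \eqref{eq:weight} is replaced by $(c)_{(d_0)}$, with $c>0$. The resulting law is that of $\tau^c_n$, and the total weight is $n!\,g_n(c)$, also when $n=0$.

Removing the subtree of $u$ leaves the root with $d_0-1$ children. So \eqref{eq:weight} is the product of two weights of this kind, with $c=\lambda$ for the subtree and $c=a+1$ for the remainder. There are $\binom mj$ choices for the labels of the subtree and $j+1$ choices for $u$ among them. As $(j+1)g_j(\lambda)=h_j(\lambda)$, the event $\{J=j\}$ has weight
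\[
\binom mj(j+1)\,j!\,g_j(\lambda)\,(m-j)!\,g_{m-j}(a+1)=m!\,h_j(\lambda)g_{m-j}(a+1).
\]
The total weight is $m!\,h_m(a+1+\lambda)$.
\end{proof}

Taking $a=b-1$ shows that $P^b_m$ sums to one, which is the classical Hagen--Rothe identity. To prove \eqref{eq:interlace} we compare the ratios
\[
\eta_m(c)=\frac{h_{m+1}(c)}{h_m(c)},\qquad\gamma_m(c)=\frac{g_{m+1}(c)}{g_m(c)}.
\]
By \eqref{eq:hg}, $\gamma_m(c)\leq\eta_m(c)$.

\begin{lemma}\label{lem:ratios}
For every $\lambda>0$:
\begin{itemize}
\item[i)] $\eta_m(c)$ is nondecreasing in $c\geq1$, and $\eta_m(\lambda)\leq\eta_m(1+\lambda)$;
\item[ii)] $\eta_m(\lambda)$ is nondecreasing in $m$;
\item[iii)] for $b\geq1$ and $z>0$, the set $\{m\geq0:\gamma_m(b)\leq z\}$ is an interval of integers.
\end{itemize}
\end{lemma}

\begin{proof}
Part i) uses a comparison of Riemann sums in the style of \citet{BJ00}. Parts ii) and iii) use step functions of the kind that appear in Landau's criterion for factorial ratios.

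\emph{Part i).} We have $\eta_0(c)=c+\lambda$. For $m\geq1$, with $f(x)=1/(\lambda+x)$,
\[
\partial_c\log h_m(c)=\frac1m\sum_{i=0}^{m-1}f\Bigl(\frac{c+i}m\Bigr).
\]
Put $x_i=(c+i)/(m+1)$. For $c\geq1$ and $0\leq i\leq m-1$,
\[
\frac{(m-i)x_i+(i+1)x_{i+1}}{m+1}=\frac1{m+1}\Bigl(c+i+\frac{i+1}{m+1}\Bigr)\leq\frac{c+i}m.
\]
As $f$ is decreasing and convex,
\[
f\Bigl(\frac{c+i}m\Bigr)\leq\frac{(m-i)f(x_i)+(i+1)f(x_{i+1})}{m+1}.
\]
On summing over $i$, each of $f(x_0),\ldots,f(x_m)$ receives weight $m/(m+1)$. Hence $\partial_c\log h_m(c)\leq\partial_c\log h_{m+1}(c)$, which is the first claim. The second holds because $h_m(1+\lambda)/h_m(\lambda)=1+m/[\lambda(m+1)]$ increases with $m$.

\emph{Part ii).} Extend \eqref{eq:hg} to real $s\geq0$ by
\[
h_s(c)=\frac{\Gamma(c+(1+\lambda)s)}{\Gamma(c+\lambda s)\Gamma(1+s)},\qquad
g_s(c)=\frac{c\,\Gamma(c+(1+\lambda)s)}{\Gamma(c+1+\lambda s)\Gamma(1+s)}.
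\]
Write $\lfloor x\rfloor_+=\max(\lfloor x\rfloor,0)$. For $c,t,s>0$,
\begin{equation}\label{eq:trigamma}
\frac{\mathrm d^2}{\mathrm ds^2}\log\Gamma(c+ts)=\sum_{k\geq0}\Bigl(s+\frac{c+k}t\Bigr)^{-2}=2\int_0^{\infty}\frac{\lfloor ty-c+1\rfloor_+}{(s+y)^3}\,\mathrm dy.
\end{equation}
Thus the second derivative of $\log h_s(\lambda)$ is $2\int_0^\infty\omega(y)(s+y)^{-3}\,\mathrm dy$, where
\[
\omega(y)=\lfloor x+y\rfloor_+-\lfloor x\rfloor_+-\lfloor y\rfloor,\qquad x=\lambda y-\lambda+1.
\]
If $y<1$, then $x<1$ and the last two terms vanish. If $y\geq1$, then $x\geq1$ and $\lfloor x+y\rfloor\geq\lfloor x\rfloor+\lfloor y\rfloor$. So $\omega\geq0$, and $\log h_s(\lambda)$ is convex.

\emph{Part iii).} Let $u(s)=\log g_s(b)$. By \eqref{eq:trigamma}, $u''(s)=2\int_0^\infty\tilde\omega(y)(s+y)^{-3}\,\mathrm dy$, where
\[
\tilde\omega(y)=\lfloor x+y\rfloor_+-\lfloor x-1\rfloor_+-\lfloor y\rfloor,\qquad x=\lambda y-b+1.
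\]
Set $y_0=(b-1)/\lambda\geq0$. For $y<y_0$ we have $x<0$, and so $\tilde\omega(y)\leq0$. For $y\geq y_0$ we have $x\geq0$, and so $\tilde\omega(y)\geq0$. The ratio $(s+y_0)/(s+y)$ decreases in $s$ when $y<y_0$ and increases in $s$ when $y>y_0$. Therefore
\[
(s+y_0)^3u''(s)=2\int_0^\infty\tilde\omega(y)\Bigl(\frac{s+y_0}{s+y}\Bigr)^3\mathrm dy
\]
is nondecreasing in $s$. It follows that, for some $s_0\in[0,+\infty]$, $u''\leq0$ on $(0,s_0)$ and $u''\geq0$ on $(s_0,+\infty)$.

The derivative of $u(s+1)-u(s)$ is $\int_s^{s+1}u''$. It is nonpositive for $s\leq s_0-1$, nondecreasing for $s_0-1\leq s\leq s_0$, and nonnegative for $s\geq s_0$. Hence $u(s+1)-u(s)$ is first nonincreasing and then nondecreasing, where either phase may be absent. Its sublevel sets are thus intervals, and its value at $s=m$ is $\log\gamma_m(b)$.
\end{proof}

We now prove \eqref{eq:interlace}. For $0\leq t\leq m$, parts i) and ii) give $\eta_t(\lambda)\leq\eta_m(\lambda)\leq\eta_m(1+\lambda)\leq\eta_m(b+\lambda)$, so that
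\[
\frac{P^b_{m+1}(t+1)}{P^b_m(t)}=\frac{\eta_t(\lambda)}{\eta_m(b+\lambda)}\leq1.
\]
Summing $P^b_{m+1}(t+1)\leq P^b_m(t)$ over $t\geq j$ gives $1-F^b_{m+1}(j)\leq1-F^b_m(j-1)$, the first inequality. For the second,
\[
\frac{P^b_{m+1}(t)}{P^b_m(t)}=\frac{\gamma_{m-t}(b)}{\eta_m(b+\lambda)},\qquad0\leq t\leq m.
\]
At $t=0$ this is at most one, since $\gamma_m(b)\leq\eta_m(b)\leq\eta_m(b+\lambda)$. By part iii), the set where it is at most one is an initial segment of $\{0,\ldots,m\}$. Therefore $P^b_{m+1}-P^b_m$ is nonpositive on an initial segment of $\{0,\ldots,m+1\}$ and positive afterwards. Its total is zero, so all its partial sums are nonpositive. That is, $F^b_{m+1}\leq F^b_m$. \qed

\subsection{Proof of Theorem \ref{teo:algo}}\label{app:algo}

A \emph{configuration} is a binary tree together with a partition of each family. It does not record arrival times. Let $\mathbf P^a_n$ be the law of the configuration after $n$ records.

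\emph{The law of the configuration.} Give each position of the infinite binary tree its own independent source of randomness. Among the first $m$ records that pass through an occupied node $v$, let $J_m$ be the number sent along the child pointer. Then $J_0=0$, and $J_{m+1}=J_m+1$ with conditional probability $\kappa^{b_v}_m(J_m)$. If $J_m$ has law $P^{b_v}_m$, then for $j\leq m$
\[
\Pr[J_{m+1}\leq j]=F^{b_v}_m(j)-\kappa^{b_v}_m(j)P^{b_v}_m(j)=F^{b_v}_{m+1}(j).
\]
So $J_m$ has law $P^{b_v}_m$ for all $m$. A given tree with $n$ nodes is obtained exactly when, at each of its nodes, this chain equals $j_v$ at time $i_v+j_v$. Step 3 does not affect routing. Hence a configuration has probability
\begin{equation}\label{eq:product}
\prod_vP^{b_v}_{i_v+j_v}(j_v)\ \prod_{\text{families }f}\EP(\alpha,c_f)(\pi_f),
\end{equation}
where $c_f$ is the strength of $f$ and $\pi_f$ is its partition.

\emph{The family sizes.} Turn the binary tree into an ordinary rooted tree. Add a root whose children are the first family, and let the children of a node be the family attached to its child pointer. By \eqref{eq:product}, under $\mathbf P^a_{m+1}$ the top node has $J\sim P^{a+1}_m$ descendants. Given $J$, the binary trees at its two pointers are independent and distributed as under $\mathbf P^\lambda_J$ and $\mathbf P^{a+1}_{m-J}$. This is the recursion of Lemma \ref{lem:split}. By induction on $n$, simultaneously for all $a\geq0$, the rooted tree under $\mathbf P_n^a$ is distributed as $\tau^a_n$ up to isomorphism. In particular, the multiset of family sizes is distributed as that of the nonzero entries in \eqref{eq:degrees}, with $d_0$ the size of the first family.

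\emph{The shape for $\alpha=0$.} Let $\theta=a+\lambda n$ and draw an $\EP(0,\theta)$ partition of $[n]$. Put the cluster containing $1$ in box $0$. Put each other cluster, independently, in box $0$ with probability $a/\theta$ and in each of the boxes $1,\ldots,n$ with probability $\lambda/\theta$. An outcome with clusters $B_1,\ldots,B_k$, of which $k_0$ are in box $0$, has probability
\[
\frac{a^{k_0-1}\lambda^{k-k_0}}{(\theta+1)_{(n-1)}}\prod_{i=1}^k(|B_i|-1)!,
\]
where $0^0=1$. This factorizes over boxes. Given the elements in each box, the partitions within boxes are therefore independent, with law $\EP(0,a)$ in box $0$ and $\EP(0,\lambda)$ elsewhere.

Summing over these partitions, an allocation of the elements with box sizes $d_0,\ldots,d_n$ has probability \eqref{eq:weight} divided by $(\theta+1)_{(n-1)}$. There are $(n-1)!/[(d_0-1)!\,d_1!\cdots d_n!]$ such allocations with $1$ in box $0$, so the box sizes have law \eqref{eq:degrees}. Boxes and families thus have the same law of sizes and are partitioned in the same way. This proves that $S_n$ has the law of an $\EP(0,\theta)$ shape.

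\emph{The shape for $\alpha>0$.} For $c\geq0$, splitting each cluster of an $\EP(0,c)$ partition by an independent $\EP(\alpha,0)$ partition gives an $\EP(\alpha,c)$ partition. This is the partition form of \citet[Proposition 22]{PY97}. It also follows from \eqref{eq:eppf} and the identity
\[
\sum c^{\,t-1}\alpha^{k-t}\prod_{i=1}^t(|G_i|-1)!=\prod_{i=1}^{k-1}(c+i\alpha),
\]
where the sum is over the partitions $\{G_1,\ldots,G_t\}$ of $[k]$. Split in this way the clusters produced by the algorithm with $\alpha=0$. Applying the fact to each family shows that the resulting configuration has law \eqref{eq:product}. Applying it with $c=\theta$ shows that its shape is that of an $\EP(\alpha,\theta)$ partition.

\emph{Finiteness.} The size of the first family is nondecreasing in $n$ and has bounded mean by \eqref{eq:root}, so its limit is almost surely finite. Any other family is the first family of a copy of the algorithm with $a=\lambda$, run on the records sent along one child pointer. There are countably many pointers, and each cluster lies within a family. \qed

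\subsection{Proof of Proposition \ref{prop:flux}}\label{app:flux}

When record $n+1$ arrives, the number $K_n-\sum_{s\leq r}M_{s,n}$ of clusters larger than $r$ increases by $\one\{R_n=r\}$. So $\Pr[R_n=r]$ is the increment of its mean. We use \eqref{eq:EK} and the formula \citep[Proposition 1]{Fav13}
\begin{equation}\label{eq:EM}
\E[M_{s,n}]=\binom ns(1-\alpha)_{(s-1)}\frac{\theta\,(\theta+\alpha)_{(n-s)}}{(\theta)_{(n)}},
\end{equation}
with $\theta=a+\lambda n$. For fixed $u,v$, Stirling's series gives
\[
\frac{\Gamma(x+u)}{\Gamma(x+v)}=x^{u-v}\bigl(1+C_{u,v}/x+O(x^{-2})\bigr),\qquad\psi(x+u)=\log x+C_u/x+O(x^{-2}).
\]
Hence $\E[K_n]=nq_0+c_0+O(1/n)$ and $\E[M_{s,n}]=n\M_s+c_s+O(1/n)$, with constants $c_s$ that do not depend on $n$. Taking increments, $\Pr[R_n=r]\to q_0-\sum_{s\leq r}\M_s=q_r$. \qed

\subsection{Proof of Theorem \ref{teo:crp}}\label{app:crp}

The rule defines a growth by the induction in Appendix \ref{app:exist}. Since \eqref{eq:crp} depends only on the law of $S_n$, we prove it under Algorithm \ref{algo} with $a=0$. The idea is that the new record enters a subtree of moderate size, and that the shape does not distinguish this subtree from the many others of the same size.

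We use the following consequence of \eqref{eq:product}. The descendants of a node $v$ form a configuration made of whole families. The factors of \eqref{eq:product} that belong to this configuration multiply to its probability under $\mathbf P^\lambda_{j_v}$. All other factors, and the routing probabilities at all other nodes, depend on it only through its size $j_v$.

\begin{lemma}\label{lem:many}
For fixed $k\geq1$, the number $Z_k$ of nodes with exactly $k$ descendants tends to $+\infty$ in probability under $\mathbf P^0_n$.
\end{lemma}

\begin{proof}
Let $z_n(a)$ be the mean of $e^{-Z_k}$ under $\mathbf P^a_n$, and let $\bar z=\limsup_nz_n(\lambda)$. Let $W_n$ be the largest number of descendants of a member of the first family. Let $B_n$ be the event that some member has exactly $k$ descendants. Conditioning on the numbers of descendants of all members gives
\[
z_n(a)\leq\E\bigl[e^{-\one_{B_n}}z_{W_n}(\lambda)\bigr].
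\]
As $W_n\geq n/d_0-1$, \eqref{eq:root} shows that $W_n\to+\infty$ in probability. Therefore
\begin{equation}\label{eq:z}
\limsup_nz_n(a)\leq\bar z\,\Bigl(1-(1-e^{-1})\liminf_n\mathbf P^a_n(B_n)\Bigr).
\end{equation}
By considering a first family with two members, the second of which has $k$ descendants,
\[
\mathbf P^\lambda_n(B_n)\geq P^{\lambda+1}_{n-1}(n-k-2)\,P^{\lambda+2}_k(k).
\]
By Stirling's formula, $h_m(c)\sim C(c)\,m^{-1/2}[(1+\lambda)^{1+\lambda}/\lambda^\lambda]^m$ with $C(c)>0$, so the right side has a positive limit. Then \eqref{eq:z} with $a=\lambda$ forces $\bar z=0$, and with $a=0$ it gives $z_n(0)\to0$.
\end{proof}

Follow record $n+1$. Let $s_0=n$, and let $s_1>s_2>\cdots$ be the values $j_v$ at the successive nodes where it takes the child pointer. End the sequence with the value $-1$. For integers $1\leq L\leq L'<n$, let $\sigma$ be the first term that is at most $L'$.

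\begin{lemma}\label{lem:window}
For every $L$, $\lim_{L'\to+\infty}\limsup_{n\to+\infty}\Pr[\sigma<L]=0$.
\end{lemma}

\begin{proof}
Let $\pi_a(m,j)$ be the probability that $s_1=j$ when record $m+1$ is inserted in the algorithm with parameter $a$. By \eqref{eq:product}, $(s_t)$ is a strictly decreasing Markov chain. Its first transition is given by $\pi_0$ and the later ones by $\pi_\lambda$.

For $j\geq-1$, the event $\{s_1=j\}$ occurs exactly when the number of members of the first family with more than $j$ descendants increases by one. Summing these increments and using \eqref{eq:root}, we get $\sum_m\pi_a(m,j)\leq1+(a+1)/\lambda$. The chain visits each state at most once, so
\[
\Pr[\sigma<L]\leq\sum_{j=-1}^{L-1}\Bigl(\pi_0(n,j)+\sum_{m>L'}\pi_\lambda(m,j)\Bigr).
\]
The claim follows from the convergence of the series.
\end{proof}

Fix $r\geq0$ and $k\in\{L,\ldots,L'\}$. Let $Y_1,\ldots,Y_{Z_k}$ be the configurations of descendants of the nodes with $j_v=k$, listed in depth-first order. They are disjoint, because a node inside one of them has fewer than $k$ descendants. For the same reason, replacing any $Y_i$ by another configuration of size $k$ does not change the set of nodes with $j_v=k$.

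Let $\mathcal G_k$ be the $\sigma$-field generated by the positions of the $Y_i$, the configuration outside them, and the route of record $n+1$ until it enters one of them or settles. By \eqref{eq:product}, given $\mathcal G_k$ the $Y_i$ are independent with law $\mathbf P^\lambda_k$. The event $\{\sigma=k\}$ belongs to $\mathcal G_k$, and on it the record enters $Y_U$ for a $\mathcal G_k$-measurable index $U$.

Let $\varphi(y)$ be the probability that a record inserted in configuration $y$, with $a=\lambda$, joins a cluster of size $r$ (or opens a new cluster, if $r=0$). Let $q^{(k)}_r$ be the mean of $\varphi$ under $\mathbf P^\lambda_k$. By Theorem \ref{teo:algo} and Proposition \ref{prop:flux} with $a=\lambda$, we have $q^{(k)}_r\to q_r$ as $k\to+\infty$.

Let $\mathcal H_k$ be generated by $\mathcal G_k$ and the unordered multiset of the $Y_i$. The shape $S_n$ is $\mathcal H_k$-measurable. By the conditional exchangeability of the $Y_i$, on $\{\sigma=k\}$
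\[
\Pr[R_n=r\mid\mathcal H_k]=\E[\varphi(Y_U)\mid\mathcal H_k]=\frac1{Z_k}\sum_{i=1}^{Z_k}\varphi(Y_i).
\]
Given $\mathcal G_k$, this average has mean $q^{(k)}_r$ and variance at most $1/Z_k$. Split $\one\{R_n=r\}-q_r$ according to the value of $\sigma$. Conditioning the term for $\sigma=k$ first on $\mathcal H_k$ and then on $S_n$ gives
\begin{align*}
\E\bigl|p_n(r\mid S_n)-q_r\bigr|
&\leq\Pr[\sigma<L]+\sum_{k=L}^{L'}\E\Bigl[\one\{\sigma=k\}\,\bigl|\Pr[R_n=r\mid\mathcal H_k]-q_r\bigr|\Bigr]\\
&\leq\Pr[\sigma<L]+\sup_{k\geq L}\bigl|q^{(k)}_r-q_r\bigr|+\sum_{k=L}^{L'}\E\bigl[\max(Z_k,1)^{-1/2}\bigr].
\end{align*}
Let $n$, then $L'$, then $L$ tend to $+\infty$. By Lemmas \ref{lem:many} and \ref{lem:window}, the bound tends to zero. \qed

\subsection{Proof of Theorem \ref{teo:info}}\label{app:info}

Write $H$ for Shannon entropy. The number of partitions of $[n]$ with shape $S_n$ is
\[
\nu(S_n)=\frac{n!}{\prod_r(r!)^{M_{r,n}}M_{r,n}!},
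\]
and the M-EP prior is uniform on them given the shape. Since $S_n$ has the same law under the growth and under the prior,
\[
D_n=H(S_n)+\E[\log\nu(S_n)]-H(\Pi_n).
\]
There are $e^{O(\sqrt n)}$ integer partitions of $n$, so $H(S_n)=O(\sqrt n)$. With the convention $M_{0,n}=1$,
\[
\log\frac{\nu(S_{n+1})}{\nu(S_n)}=V_n+\log M_{R_n,n},\qquad V_n=\log\frac{n+1}{(R_n+1)M_{R_n+1,n+1}}.
\]
Given $\Pi_n$ and $R_n$, there are $M_{R_n,n}$ possible values of $\Pi_{n+1}$. Hence
\[
H(\Pi_{n+1})-H(\Pi_n)\leq H(R_n\mid\Pi_n)+\E[\log M_{R_n,n}],
\]
with equality when the choice among them is uniform. Therefore
\begin{equation}\label{eq:Dn}
D_n\geq H(S_n)+\sum_{t=1}^{n-1}\bigl(\E[V_t]-H(R_t\mid\Pi_t)\bigr),
\end{equation}
with equality for the growth of Theorem \ref{teo:crp}.

\begin{lemma}\label{lem:entropy}
For every growth of the M-EP prior, $H(R_n)\to H(q)$ and $\E[V_n]\to-\sum_rq_r\log q^*_r$.
\end{lemma}

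\begin{proof}
We have $\binom{R_n}2=T_{2,n+1}-T_{2,n}$. By \eqref{eq:T}, $\E[T_{2,n}]$ is a rational function of $n$ with linear growth, so its increments are bounded. Thus $\sup_n\E[R_n^2]<+\infty$, and $\Pr[R_n=r]=O(r^{-2})$ uniformly in $n$. The first claim follows from Proposition \ref{prop:flux} and dominated convergence.

By Proposition \ref{prop:flux} and the convergence of $M_{s,n}/n$, the variable $V_n$ converges in distribution to $-\log q^*_R$ with $R\sim q$. It remains to prove uniform integrability. Put $\theta=\lambda n$ and $e_s=\E[M_{s,n}]$. By \eqref{eq:EM}, $e_1/n\to\M_1>0$ and, for $s\leq n/2$,
\[
\frac{e_{s+1}}{e_s}=\frac{(n-s)(s-\alpha)}{(s+1)(\theta+\alpha+n-s-1)}\geq\frac{1-\alpha}{4(1+\lambda)}.
\]
So there is $C>0$ such that $e_s\geq ne^{-Cs}$ for all large $n$ and all $s\leq n/2$.

By \eqref{eq:eppf}, two given disjoint sets of size $s$ are both clusters of an $\EP(\alpha,\theta)$ partition with probability $\theta(\theta+\alpha)(1-\alpha)_{(s-1)}^2(\theta+2\alpha)_{(n-2s)}/(\theta)_{(n)}$. Hence
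\begin{align*}
\frac{\E[M_{s,n}(M_{s,n}-1)]}{e_s^2}
&=\frac{(n-s)!^2}{n!\,(n-2s)!}\cdot\frac{\Gamma(\theta+\alpha)^2}{\Gamma(\theta)\Gamma(\theta+2\alpha)}\\
&\qquad\times\frac{\theta+\alpha}\theta\cdot\frac{\Gamma(\theta+n)\Gamma(\theta+n-2s+2\alpha)}{\Gamma(\theta+n-s+\alpha)^2}.
\end{align*}
The first two factors are at most one, by the log-convexity of $\Gamma$. The last is at most $\exp(s^2\psi'(\theta))$, because $\psi'$ is decreasing. For $s\leq(\log n)/(2C)$, the ratio is therefore at most $1+O(n^{-1}\log^2n)$, and $e_s\geq\sqrt n$. By Chebyshev's inequality and a union bound, $M_{s,n}\geq e_s/2$ for all such $s$, outside an event $A_n$ of probability $O(n^{-1/2}\log n)$.

Outside $A_n$, every $s$ with $M_{s,n}\geq1$ satisfies $\log[n/(sM_{s,n})]\leq2Cs+\log2$. For $s\leq(\log n)/(2C)$ this follows from the lower bound on $e_s$, and for larger $s$ it follows from $\log n\leq2Cs$. Hence, for large $n$,
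\[
0\leq V_n\leq2C(R_n+1)+\log2+\one_{A_{n+1}}\log(n+1).
\]
The right side is bounded in $L^2$, which gives uniform integrability.
\end{proof}

Let $I_t=H(R_t)-H(R_t\mid\Pi_t)\geq0$ be the mutual information between $R_t$ and $\Pi_t$. By Lemma \ref{lem:entropy}, $\E[V_t]-H(R_t)\to\mathcal I_{\alpha,\lambda}$, so \eqref{eq:Dn} becomes
\begin{equation}\label{eq:final}
\frac{D_n}n\geq\mathcal I_{\alpha,\lambda}+\frac1n\sum_{t=1}^{n-1}I_t+o(1).
\end{equation}
This proves the lower bound.

For the growth of Theorem \ref{teo:crp}, equality holds in \eqref{eq:final}. By \eqref{eq:crp} and Fatou's lemma, $\liminf_tH(R_t\mid\Pi_t)\geq H(q)$. Thus $I_t\to0$ and $D_n/n\to\mathcal I_{\alpha,\lambda}$.

Finally, if a growth has $D_n/n\to\mathcal I_{\alpha,\lambda}$, then \eqref{eq:final} gives $n^{-1}\sum_{t<n}I_t\to0$. By the inequalities of Pinsker and Jensen,
\[
\E\bigl|\Pr[R_t=r\mid\Pi_t]-\Pr[R_t=r]\bigr|\leq\sqrt{I_t/2}.
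\]
Averaging over $t$, and using the Cauchy--Schwarz inequality and Proposition \ref{prop:flux}, we obtain \eqref{eq:unique}. \qed

\end{document}
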